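# Estimating the Epidemic Branching Factor from One Noisy Contact Network: A Sharp Threshold in the Inhomogeneous Configuration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing correction of the branching factor for missed and spurious contacts uses three replicates of the network when the error rates are unknown. We determine when one observation is enough, assuming that the true network is a uniformly random simple graph with unknown degrees $d_1,\dots,d_n$. The degrees are taken to be inhomogeneous, with at least logarithmic mean and sublinear maximum, and false edges are at most proportional in number to true edges. The answer depends on
$$J=\sum_{i<j}\min\Big\{1,\frac{d_id_j}{\sum_kd_k}\Big\}^3 .$$
If $J$ stays bounded, no estimator is consistent over degree sequences of comparable size. If $J\to\infty$, an explicit method-of-moments estimator is consistent, and it recovers the false-negative probability at the optimal rate $J^{-1/2}$. For Pareto-type degrees with shape $\zeta>1$ and logarithmic mean, one observation suffices exactly when $\zeta\le2$. For mean degree $n^c$ with $0<c<1-1/\zeta$, the boundary is $c=\min\{1-2/\zeta,1/3\}$. In both cases we find the optimal rate for the branching factor. If the noise is known to preserve the expected number of edges, one observation suffices whatever the value of $J$.

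*Keywords:* Branching factor; Configuration model; Minimax lower bound; Noisy network.

## 1. Introduction

The branching factor $\kappa=\sum_id_i^2/\sum_id_i$ of a contact network is the mean degree at the end of a randomly chosen edge. When contacts are random given the degrees, as in the configuration model, the basic reproduction number is $\kappa-1$ times the transmission probability (Newman, 2002). A relative error in $\kappa$ therefore passes directly to the reproduction number.

Recorded networks omit some contacts and invent others. Li, Sussman and Kolaczyk (2020) studied the effect on $\kappa$ under the noise model of Balachandran et al. (2017). They showed that for Pareto degrees the observed branching factor is off by a constant factor, even if the expected number of edges is correct. Their remedy, built on Chang et al. (2022), uses three independent observations of the same network. Since contact data are often collected only once, we ask whether three can be lowered to one.

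Most methods for unknown error rates rely on repeated measurement. Chang et al. (2022) use two replicates when one rate is known and three otherwise. Le et al. (2018) use several replicates of a block-structured network, Lewbel et al. (2025) combine covariates with two measurements of each link, and MacDonald and Kolaczyk (2026) use three or more snapshots of an evolving network. The usual argument against a single observation is Theorem 1 of Chang et al. (2022). That theorem compares a graph with its complement, so it is silent once the error probabilities are required to sum to less than one. For a single observation, Peixoto (2018) gives a Bayesian reconstruction under a block-model prior, and Chang et al. (2024) estimate the degree parameters of a logistic model when the error rates are known. We know of no earlier characterization of the degree sequences for which one observation suffices with unknown rates.

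Our contribution is such a characterization for inhomogeneous configuration models, under Assumptions 1–3 below. A lower bound shows that the false-negative probability cannot be estimated more accurately than $\min\{1,J^{-1/2}\}$, and that $\kappa$ cannot be estimated consistently when $J$ is bounded. An estimator that knows neither the error rates nor the degrees shows that the bound is sharp. A second estimator is consistent for all $J$ under edge-unbiased noise, which is the noise for which Li et al. establish the bias.

Several ideas come from elsewhere. Park and Newman (2003) explained how forbidding multiple edges makes edge probabilities nonlinear in the degrees, and we use a rigorous estimate of this effect by Gao and Ohapkin (2023). Nonlinearity as a source of identification under misclassification goes back at least to Hausman et al. (1998). The sum of cubed edge probabilities appears in Janson's (2010) condition for asymptotic equivalence of random graph models, and the distance calculation in our lower bound is of that kind. Eliminating degree effects with four-vertex configurations follows Charbonneau (2017) and Graham (2017). Most of our work lies in attaining the lower bound with dependent edges, heavy tails and both error rates unknown.

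Section 2 sets out the model. Section 3 states the lower bound and Section 4 constructs the estimators. Section 5 works out the Pareto case and Section 6 discusses limitations. The proofs are in supplementary materials A–E.

## 2. Background

All quantities may depend on the number of vertices $n$, and limits are as $n\to\infty$, possibly along a subsequence. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

### 2.1. Noise model

The true graph $G$ has adjacency matrix $A$ and degree sequence $d=(d_1,\dots,d_n)$. Put
$$L=\sum_id_i,\qquad \bar d=L/n,\qquad \delta=\bar d/n,\qquad \Delta=\max_id_i,\qquad z_i=d_i/\bar d .$$
We observe one symmetric binary matrix $\tilde A$.

**Assumption 1 (Independent noise).** Given $G$, the entries $\tilde A_{ij}$, $i<j$, are independent. A non-edge is recorded as an edge with probability $\alpha$, and an edge is missed with probability $\beta$. For constants $K>0$ and $s_0\in(0,1)$,
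$$\alpha\le K\delta,\qquad s:=1-\alpha-\beta\ge s_0 .$$

The bound on $\alpha$ says that the expected number of false edges is at most of the order of the number of true edges.

### 2.2. The branching factor in the configuration model

**Assumption 2 (Configuration model).** $G$ is uniformly distributed over the simple graphs with degree sequence $d$.

The sequence $d$ is fixed and unknown, so $\kappa$ is a parameter.

**Assumption 3 (Inhomogeneous degrees).** We have $\bar d\gtrsim\log n$ and $\Delta=o(n)$. The empirical distribution of $z_1,\dots,z_n$ converges weakly to a law $\mu$ with mean one, whose support contains an open interval around $1$.

No parametric form or second moment is required of $\mu$. The last assumption is used only in Theorem 3.

**Assumption 4 (Edge unbiasedness).** The expected number of observed edges is $L/2$.

Our results involve two functions of the degrees:
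$$J(d)=\sum_{i<j}\min\{1,d_id_j/L\}^3,\qquad \omega(d)=\frac{(\sum_id_i^3)^{1/2}}{\sum_id_i^2}.$$
The first measures the information about $\beta$. The second bounds the relative error attainable for $\kappa$ when $\alpha$ and $\beta$ are known (Lemma 8). It satisfies $L^{-1/2}\le\omega\le\Delta^{-1/2}$, so $\omega\to0$.

These definitions and Assumption 3 also make sense for a vector $w$ of nonnegative reals.

**Definition 1.** Let $w$ satisfy Assumption 3. A graphical degree sequence $d$ is *comparable* to $w$ if it satisfies Assumption 3 with the same $\mu$, and $d_i+\bar d\asymp w_i+\bar w$ uniformly in $i$.

In that case $J(d)\asymp J(w)$ and $\omega(d)\asymp\omega(w)$ (Lemma 1).

## 3. Lower bound for a single observed network

With $q_{ij}=d_id_j/L$, the pair $ij$ is recorded with probability close to $\alpha+sq_{ij}/(1+q_{ij})$. Multiplying all degrees by $\theta$ and dividing $s$ by $\theta$ multiplies $\kappa$ by $\theta$. For small $q_{ij}$, it changes this probability only at order $q_{ij}^2$, so the pair carries information of order $q_{ij}^3$. This explains the form of $J$.

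An estimator below is any function of $\tilde A$, possibly randomized. It may depend on $w$ and $\alpha$.

**Theorem 1 (Lower bound).** *Let $w$ satisfy Assumption 3, let $0\le\alpha\lesssim\bar w/n$, and fix $0<\beta_0<\beta_1<1$. Put $r_n=\min\{1,J(w)^{-1/2}\}$. There is a constant $c_0>0$ such that the following hold for data generated as in Assumptions 1 and 2.*

*(i) For every estimator $\hat\beta$ there are $d$ comparable to $w$ and $\beta\in[\beta_0,\beta_1]$ with*
$$\liminf\mathbb P\big(|\hat\beta-\beta|\ge c_0r_n\big)\ge1/3 .$$

*(ii) Suppose that $\omega(w)=o(r_n)$, which is automatic if $J(w)$ is bounded. For every estimator $\hat\kappa$ there are $d$ comparable to $w$ and $\beta\in[\beta_0,\beta_1]$ with*
$$\liminf\mathbb P\big(|\hat\kappa/\kappa-1|\ge c_0r_n\big)\ge1/3 .$$

*(iii) Suppose that $J(w)\to0$, and fix $\Lambda>1$. For every $\hat\kappa$ there are $d$ comparable to $w$ and $\beta\ge\beta_0$, with $s$ bounded below in terms of $\Lambda$ and $\beta_0$, such that*
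$$\liminf\mathbb P\big(\hat\kappa/\kappa\notin[1/\Lambda,\Lambda]\big)\ge1/2 .$$

The bounds hold even when there are no false edges. See supplementary material B for the proof.

## 4. Estimators from a single observed network

### 4.1. An exact moment equation

A *tetrad* $\tau=(i,j,k,l)$ is an ordered list of four distinct vertices. Its *pairs* are $ij,jk,kl,li$, and its *matchings* are $\{ij,kl\}$ and $\{jk,li\}$. For a symmetric array $X$ define
$$\begin{aligned}
h_1(X)&=X_{ij}+X_{kl}-X_{jk}-X_{li},\\
h_2(X)&=X_{jk}X_{li}-X_{ij}X_{kl},\\
h_3(X)&=X_{jk}X_{li}(X_{ij}+X_{kl})-X_{ij}X_{kl}(X_{jk}+X_{li}),\\
\Psi_\tau(X;a,b)&=h_3(X)-(a+b)h_2(X)-ab\,h_1(X).
\end{aligned}$$
Expansion gives
$$\begin{aligned}(b-a)\Psi_\tau(X;a,b)={}&(X_{ij}-a)(X_{kl}-a)(b-X_{jk})(b-X_{li})\\&-(X_{jk}-a)(X_{li}-a)(b-X_{ij})(b-X_{kl}).\end{aligned}\tag{4.1}$$
Exchanging one matching for the other preserves all degrees. This yields an equation in which the degrees do not appear.

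**Proposition 1.** *Under Assumptions 1 and 2, for every $n$, every graphical $d$ and every tetrad $\tau$,*
$$\mathbb E\big[\Psi_\tau(\tilde A;\alpha,1-\beta)\mid (A_e,\tilde A_e)_{e\notin\tau}\big]=0,$$
*where $e$ ranges over all pairs other than the four pairs of $\tau$.*

The equation is linear in the sum and the product of $\alpha$ and $1-\beta$. Two suitably weighted sums of it will therefore determine both rates.

### 4.2. Unknown error rates

In both sums, $k$ and $l$ have degrees below the average. The vertices $i$ and $j$ have high degrees in the first sum, and degrees slightly above the average in the second.

Let $\lambda_0=s_0/(K+s_0)$, and fix $\eta>0$ with
$$[1,1+4\eta/\lambda_0]\subset\operatorname{supp}\mu .\tag{4.2}$$
Every sufficiently small $\eta$ qualifies. If the support contains $[1,\infty)$, every $\eta$ does. Define
$$\chi(u)=(1-u)_+,\qquad f(q)=\min\{q,1/q\},$$
$$\varphi_1(u)=\min\{1,(u-1-2\eta)_+/\eta\},\qquad \varphi_2(u)=\big(1-|2(u-1)/\eta-1|\big)_+ .$$
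Let $U_1(X)=\sum_{i\ne j}X_{ij}$ and $U_2(X)=\sum_{i,j,l\text{ distinct}}X_{ij}X_{il}$, so that $\kappa=1+U_2(A)/U_1(A)$. Given estimates $\hat\alpha$ and $\hat s$, we use the formula of Li et al. (2020),
$$\hat\kappa=1+\frac{U_2(\tilde A-\hat\alpha)}{\hat s\,U_1(\tilde A-\hat\alpha)},\tag{4.3}$$
with subtraction taken entrywise.

**Algorithm 1.** *Input:* $\tilde A,\eta$. *Output:* $\hat\alpha,\hat\beta,\hat\kappa$.

1. Draw an independent fair coin $\xi_e\in\{0,1\}$ for each pair $e$. Compute the pilot degrees $P_i=\sum_{j\ne i}(1-\xi_{ij})\tilde A_{ij}$ and their average $\bar P$. Put $\hat u_i=P_i/\bar P$ and $\hat q_{ij}=P_iP_j/(n\bar P)$.
2. For $m=1,2$ and $r=1,2,3$, compute $S_{m,r}=\sum_\tau\hat g_m(\tau)h_r(\tilde A)$, where
$$\hat g_m(\tau)=\xi_{ij}\xi_{jk}\xi_{kl}\xi_{li}\,f(\hat q_{ij})\,\varphi_m(\hat u_i)\varphi_m(\hat u_j)\,\chi(\hat u_k)\chi(\hat u_l).$$
3. Solve the linear system $xS_{m,2}+yS_{m,1}=S_{m,3}$, $m=1,2$.
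4. Let $\hat\alpha<1-\hat\beta$ be the roots of $t^2-xt+y$. Compute $\hat\kappa$ from (4.3) with $\hat s=1-\hat\alpha-\hat\beta$.

If a step is undefined, the output is arbitrary.

**Theorem 2 (Matching upper bound).** *Under Assumptions 1–3 and (4.2), if $J=J(d)\to\infty$, then*
$$\hat\alpha-\alpha=O_P(\delta L^{-1/2}),\qquad \hat\beta-\beta=O_P(J^{-1/2}),\qquad \hat\kappa/\kappa-1=O_P(J^{-1/2}+\omega).$$

We call $\hat\kappa$ *consistent* if $\hat\kappa/\kappa\to1$ in probability. We call $r_n$ the *optimal rate* over a class if one estimator has error $O_P(r_n)$ along every sequence in the class, and none has error $o_P(r_n)$ along every sequence. For $\kappa$, error means relative error.

**Corollary 1 (Sharp threshold).** *Let $w$ satisfy Assumption 3, and consider all models satisfying Assumptions 1 and 2 with $d$ comparable to $w$. An estimator of $\kappa$ that is consistent over this class exists if and only if $J(w)\to\infty$. In that case $J(w)^{-1/2}$ is the optimal rate for $\beta$. It is also the optimal rate for $\kappa$ if $\omega(w)^2J(w)\to0$.*

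**Remark 1.** Theorem 2 fails without Assumption 2. Keep each edge of $G$ with probability $1/2$ to obtain $G'$. Observing $G'$ exactly gives the same data as observing $G$ with $(\alpha,\beta)=(0,1/2)$, while by Lemma 2 the branching factors differ by a factor $2+o_P(1)$. Some inhomogeneity is also needed, because a thinned Erdős–Rényi graph is again an Erdős–Rényi graph.

### 4.3. Edge-unbiased noise

Let $\delta_0=L/\{n(n-1)\}$ and $\hat\delta$ be the true and observed edge densities. Assumption 4 says that $\alpha=(1-s)\delta_0$, which leaves one unknown. Put $a(t)=(1-t)\hat\delta$ and
$$\Phi(t)=\sum_\tau\hat g_2(\tau)\,\Psi_\tau\big(\tilde A;a(t),a(t)+t\big).$$
Let $\hat s$ minimize $|\Phi|$ over $[s_0,1]$, put $\hat\alpha=a(\hat s)$, and define $\hat\kappa$ by (4.3).

**Theorem 3 (Edge-unbiased noise).** *Under Assumptions 1–4 and (4.2), with no condition on $J$,*
$$\hat s-s=O_P(L^{-1/2}),\qquad \hat\kappa/\kappa-1=O_P(\omega).$$

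This is the same bound that we obtain with known error rates. Supplementary materials C and D contain the proofs of Proposition 1 and Theorems 2 and 3.

## 5. Illustration with Pareto degrees

Following Li et al. (2020), we consider a sparse regime $D\asymp\log n$ and a dense regime $D\asymp n^c$ for the scale $D$ of the mean degree. For $\zeta>1$, call $d$ *Pareto-type* if, after relabelling, it is comparable to
$$w_i=(1-1/\zeta)\,D\,(n/i)^{1/\zeta}.$$
In the dense regime we require $0<c<1-1/\zeta$, so that $\Delta=o(n)$. Here $\mu$ is a Pareto law, so Algorithm 1 can be run with $\eta=1$ and no knowledge of $\zeta$, $D$, $K$ or $s_0$.

**Corollary 2 (Sparse and dense Pareto networks).** *Under Assumptions 1 and 2, the optimal rate for both $\beta$ and $\kappa$ over Pareto-type sequences is as follows.*

| Mean degree | Shape and density | Optimal rate |
|---|---|---|
| $\log n$ | $1<\zeta<2$ | $n^{-(2-\zeta)/2}(\log n)^{-(\zeta+1)/2}$ |
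| $\log n$ | $\zeta=2$ | $(\log n)^{-1}(\log\log n)^{-1/2}$ |
| $\log n$ | $\zeta>2$ | no consistent estimator |
| $n^c$ | $1<\zeta<3,\ c>1-2/\zeta$ | $n^{-(2-\zeta+c\zeta)/2}(\log n)^{-1/2}$ |
| $n^c$ | $\zeta=3,\ c\ge1/3$ | $n^{-(3c-1)/2}(\log n)^{-1}$ |
| $n^c$ | $\zeta>3,\ c>1/3$ | $n^{-(3c-1)/2}$ |
| $n^c$ | all other cases with $c<1-1/\zeta$ | no consistent estimator |

*If Assumption 4 is added, the estimator of Theorem 3 is consistent in every row.*

In sparse networks the threshold $\zeta=2$ is also where the bias formula of Li et al. changes form. The heavy tails that give the largest relative bias are those that allow it to be removed without replication. The reason is that the largest hubs are almost all adjacent, so missing edges among them reveal $\beta$.

The dense regime shows that such hubs are not necessary. If $\zeta>3$ and $1/3<c<1-2/\zeta$, every edge probability tends to zero, and yet one observation suffices.

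## 6. Discussion

Under Assumptions 1–3, the three replicates of Li et al. can be replaced by one exactly when $J\to\infty$. With edge unbiasedness they can always be replaced by one. When $J$ is bounded, edge unbiasedness is thus an identifying assumption. Without it, Theorem 1 rules out consistency for all estimators, including Bayesian ones.

The lower bound carries over to any larger class of networks. The upper bounds rely on the configuration model, and real degree correlations could be mistaken for noise. Hastie and Fithian (2013) raise a similar concern about identification through the shape of a link function. Estimators based on replicates need no model for $G$ and keep that advantage.

Our results are asymptotic rates. We have not derived limit distributions or assessed finite-sample performance. Bounded mean degrees, hubs of degree proportional to $n$, and Pareto shapes $\zeta\le1$ are not covered.

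## Supplementary materials

Throughout, $n$ is large. Implied constants and $o(\cdot)$ terms are uniform over vertices, pairs and tetrads.

## A. Preliminary lemmas

Under Assumption 3, the empirical laws of the $z_i$ converge together with their means, so they are uniformly integrable. Define
$$v_i=\frac{d_i+\bar d}{\sqrt L},\quad Q_{ij}=v_iv_j,\quad \bar p_{ij}=\min\{1,Q_{ij}\},\quad q_{ij}=\delta z_iz_j,\quad p_{ij}=\frac{q_{ij}}{1+q_{ij}}.$$
We have $L=n^2\delta$, $v_i\ge\sqrt\delta$, $\sum_iv_i=2n\sqrt\delta$ and $\max_iv_i\sqrt\delta\to0$. Hence
$$\bar p_{ij}\ge v_i\sqrt\delta\ge\delta,\qquad \sum_j\bar p_{ij}\le2n\sqrt\delta\,v_i,\qquad \sum_{i\ne j}\bar p_{ij}\le4L .\tag{A.1}$$
For an array $X$ and a set $N$ of pairs, write $X_N=\prod_{e\in N}X_e$.

**Lemma 1.** *Under Assumption 3, fix $z_0\ge1$ with $\mu((z_0,\infty))>0$, and let $I=\{i:z_i\ge z_0\}$. If $\Gamma(Q)$ is $\min\{1,Q\}^3$ or $f(Q)\min\{1,Q\}$, then*
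$$\sum_{i\ne j}\Gamma(Q_{ij})\asymp\sum_{i\ne j\in I}\Gamma(Q_{ij}).$$
*Moreover $J\asymp\sum_{i\ne j}\bar p_{ij}^3$, and comparability preserves the orders of $J$ and $\omega$.*

*Proof.* For a large constant $C$, the set $I'=\{i:z_0\le z_i\le C\}$ has $\gtrsim n$ members. If $i\notin I$ and $i'\in I'$, then $v_i\asymp v_{i'}$, so $\Gamma(Q_{ij})\asymp\Gamma(Q_{i'j})$. For each $j$, the sum over $i\notin I$ is therefore at most a constant times the sum over $I'\setminus\{j\}$. Apply this to each index in turn.

Next, $q_{ij}\le Q_{ij}$ always, and $Q_{ij}\le4q_{ij}$ for $i,j\in I$. This gives the claim about $J$. The last claim follows because $\sum_id_i^k\asymp\sum_i(d_i+\bar d)^k$ for $k=1,2,3$. ∎

**Lemma 2.** *Let $X$ be symmetric with independent entries above the diagonal. Suppose that $|\mathbb EX_{ij}|\le b_{ij}$ and $\operatorname{Var}X_{ij}\le b_{ij}$, and put $b_i=\sum_jb_{ij}$. Then*
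$$\operatorname{Var}U_1(X)\le2\sum_ib_i,\qquad \operatorname{Var}U_2(X)\le\sum_i(8b_i^3+2b_i^2).$$

*Proof.* The first bound is immediate. With $X'=X-\mathbb EX$, the centred version of $U_2(X)$ is $\sum_{i<j}c_{ij}X'_{ij}+U_2(X')$, where $|c_{ij}|\le2(b_i+b_j)$. Distinct monomials in $X'$ are uncorrelated. The two parts have variances at most $8\sum b_i^3$ and $2\sum b_i^2$. ∎

We use the following case of Corollary 2 of Gao and Ohapkin (2023). Suppose that the $\Delta$ largest degrees sum to $o(L)$. Let $N$ be a set of boundedly many pairs with $\mathbb P(N\subset G)>0$, and let $d_i'$ be $d_i$ minus the number of pairs of $N$ at $i$. Then, under Assumption 2, uniformly over such $N$ and $ij\notin N$,
$$\mathbb P(ij\in G\mid N\subset G)=(1+o(1))\frac{d_i'd_j'}{L-2|N|+d_i'd_j'}.\tag{A.2}$$

**Lemma 3.** *Under Assumptions 1–3, put $Z=\tilde A-\alpha$. For sets $N$ of at most six pairs,*
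$$\mathbb EZ_N=s^{|N|}p_N+o(\bar p_N),\qquad \mathbb E|Z_N|\lesssim\bar p_N .$$

*Proof.* Uniform integrability and $\Delta=o(n)$ give the hypothesis of (A.2). Since $\bar d\to\infty$, we have $d_i'd_j'/(L-2|N|)=q_{ij}+o(Q_{ij})$. Also $Q_{ij}-q_{ij}=o(1)$, so $Q_{ij}/(1+q_{ij})\lesssim\bar p_{ij}$. The probability in (A.2) is therefore $p_{ij}+o(\bar p_{ij})$.

The chain rule gives $\mathbb EA_N=p_N+o(\bar p_N)$. This remains true if a conditional probability in the chain vanishes, because then $p_e=o(\bar p_e)$ for that pair. Finally, given $G$, the $Z_e$ are independent with $\mathbb E(Z_e\mid G)=sA_e$ and $\mathbb E(|Z_e|\mid G)\le A_e+2\alpha$, and $\alpha\le K\bar p_e$. ∎

## B. Proof of the lower bound

In this section $L,\Delta,z_i,q_{ij},J$ and $\omega$ are computed from $w$. Let $\theta\ge1$ range over a bounded interval, and put $s_1=1-\alpha-\beta_0$.

Under the law $\mathbb P_\theta$, draw the edges of $G$ independently with probabilities
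$$p_{ij}(\theta)=\frac{\theta q_{ij}}{1+\theta q_{ij}},$$
and apply noise with rates $\alpha$ and $\beta(\theta)=1-\alpha-s_1/\theta$. The probability of a graph with degrees $d$ is proportional to $\prod_i(w_i\sqrt{\theta/L})^{d_i}$. So, given its degrees, $G$ satisfies Assumption 2, as observed by Britton et al. (2006).

*Step 1: the degrees are comparable to $w$.* By uniform integrability,
$$\sum_jq_{ij}p_{ij}(\theta)\le\frac{w_i}{n}\sum_jz_j\min\{1,\theta z_j\Delta/n\}=o(w_i).$$
Since $\theta q_{ij}-p_{ij}(\theta)=\theta q_{ij}p_{ij}(\theta)$, it follows that
$$\mathbb E_\theta d_i=(1+o(1))\theta w_i,\qquad \sum_jp_{ij}(\theta)^2=o(w_i).\tag{B.1}$$
Bernstein's inequality shows that, with probability tending to one, $|d_i-\theta w_i|\le\theta w_i/2+C\log n$ for all $i$. Also
$$\mathbb E_\theta\sum_i|d_i-\theta w_i|\le o(L)+n\sqrt{\theta\bar w}=o(L).$$
Thus $\sum_i|d_i-\theta w_i|\le\epsilon_nL$ with probability tending to one, for some deterministic $\epsilon_n\to0$.

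Call $d$ *typical* if it satisfies both bounds. Since $\log n\lesssim\bar w$, any choice of a typical $d$ for each $n$ is comparable to $w$.

*Step 2: the branching factors are separated.* Put $k(\theta)=\mathbb E_\theta U_2(A)/\mathbb E_\theta U_1(A)$. By (B.1), $\mathbb E_\theta U_2(A)\sim\theta^2\sum w_i^2$ and $k(\theta)\to\infty$. Lemma 2 gives
$$\kappa=(1+k(\theta))(1+O_P(\omega))\quad\text{under }\mathbb P_\theta.\tag{B.2}$$
We have $\theta p_{ij}'(\theta)=p_{ij}(\theta)(1-p_{ij}(\theta))$. Hence $\theta\,\partial_\theta\mathbb E_\theta U_1\le\mathbb E_\theta U_1$ and
$$\theta\,\partial_\theta\mathbb E_\theta U_2\ge2\mathbb E_\theta U_2-2\sum_i(\mathbb E_\theta d_i)\sum_jp_{ij}(\theta)^2=(2-o(1))\mathbb E_\theta U_2,$$
uniformly in $\theta$. Integrating the logarithmic derivative gives
$$k(\theta)\ge\theta^{1/2}k(1).\tag{B.3}$$

*Step 3: the observations are close.* Under $\mathbb P_\theta$, the $\tilde A_{ij}$ are independent with means $\pi_{ij}(\theta)=\alpha+s_1q_{ij}/(1+\theta q_{ij})$. Write $\varepsilon=\theta-1$ and $p_{ij}=p_{ij}(1)$. Then
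$$|\pi_{ij}(\theta)-\pi_{ij}(1)|\le s_1\varepsilon p_{ij}^2,\qquad \pi_{ij}(1)(1-\pi_{ij}(1))\ge s_1p_{ij}\beta_0 .$$
The chi-squared divergence for one pair is at most $\varepsilon^2p_{ij}^3/\beta_0$. So the total variation distance between the laws of $\tilde A$ under $\mathbb P_1$ and $\mathbb P_\theta$ is at most
$$\tfrac12\{\exp(\varepsilon^2J/\beta_0)-1\}^{1/2}.\tag{B.4}$$

*Step 4: conclusion.* Take $\varepsilon=c_1r_n$ with $c_1=\min\{\sqrt{\beta_0}/3,\beta_1-\beta_0\}$. Then (B.4) is below $1/4$, $\beta(\theta)\in[\beta_0,\beta_1]$, and $\beta(\theta)-\beta(1)\ge s_1\varepsilon/2$. By (B.3), $1+k(\theta)\ge(1+\varepsilon/5)(1+k(1))$.

For small $c_0$, an error below $c_0r_n$ places $\hat\beta$ in disjoint intervals under the two laws. If $\omega=o(r_n)$, then by (B.2) the same is true of $\hat\kappa$, outside events of probability $o(1)$. In either case the two failure probabilities sum to at least $3/4-o(1)$, so one is at least $3/8-o(1)$. Conditioning on the degrees under that law gives a typical $d$ with failure probability at least $3/8-o(1)$. This proves (i) and (ii).

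For (iii), take $\theta=9\Lambda^4$. By (B.2) and (B.3), success again places $\hat\kappa$ in disjoint intervals, outside events of probability $o(1)$. Now (B.4) tends to zero, so the same argument gives failure probability at least $1/2-o(1)$. ∎

## C. Proofs for the tetrad sums

### C.1. Proof of Proposition 1

We have $\mathbb E(\tilde A_e-\alpha\mid G)=sA_e$ and $\mathbb E(1-\beta-\tilde A_e\mid G)=s(1-A_e)$. By (4.1), the mean of $\Psi_\tau(\tilde A;\alpha,1-\beta)$ given $G$ and the observations outside $\tau$ is
$$s^3\{A_{ij}A_{kl}(1-A_{jk})(1-A_{li})-A_{jk}A_{li}(1-A_{ij})(1-A_{kl})\}.$$
Given $(A_e,\tilde A_e)_{e\notin\tau}$, the four true entries on $\tau$ are uniform over the patterns that complete the degree sequence. The two patterns in the display each add one to the degrees of $i,j,k,l$. They therefore have equal conditional probability. ∎

### C.2. The weights

Assumptions 1–3 and (4.2) are in force for the rest of C and in D. Put $P_i^\circ=\mathbb E(P_i\mid G)=\{\alpha(n-1)+sd_i\}/2$. These numbers are deterministic, with average $\bar P^\circ\asymp\bar d$.

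Replacing each $P_i$ by $P_i^\circ$ turns $\hat u_i,\hat q_{ij},\hat g_m$ into quantities that we call $u_i,q_{ij}^\circ,g_m$. Then
$$u_i=1+\lambda(z_i-1),\qquad \lambda=\frac{s\bar d}{\alpha(n-1)+s\bar d}\in[\lambda_0,1].$$
Write $g_m^\circ$ for $g_m$ without its four coins.

**Lemma 4.** *There are a constant $z_*\ge2$ and an event $\mathcal E$, determined by the pilot degrees and with $\mathbb P(\mathcal E)\to1$, such that the following holds. Let $W_1$ be the set of all vertices, let $W_2=\{i:z_i\le z_*\}$, and put*
$$\bar g_m(\tau)=f(Q_{ij})\,1\{i,j\in W_m;\ k,l\in W_2\}.$$
*Then $\hat g_m1_{\mathcal E}\lesssim\bar g_m$, $g_m^\circ\lesssim\bar g_m$, and*
$$\mathbb E\big[|\hat g_m(\tau)-g_m(\tau)|1_{\mathcal E}\mid G,(\xi_e,\tilde A_e)_{e\in\tau}\big]=o(\bar g_m(\tau)),\tag{C.1}$$
*uniformly in the conditioning variables.*

*Proof.* Let $\mathcal E$ be the event that $|\bar P/\bar P^\circ-1|\le L^{-1/4}$ and $|P_i-P_i^\circ|\le P_i^\circ/2+C\log n$ for all $i$. Chebyshev's and Bernstein's inequalities, applied given $G$, show that $\mathbb P(\mathcal E)\to1$.

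Recall that $\log n\lesssim\bar d$. On $\mathcal E$, the inequality $\hat u_i\le1+\eta$ implies $d_i\lesssim\bar d$, and $\hat u_i\ge1$ implies $P_i\asymp d_i+\bar d$. Thus a nonzero weight has the stated support and $\hat q_{ij}\asymp Q_{ij}$. The same reasoning applies to $P^\circ$. This proves the two bounds.

Under the conditioning in (C.1), each $P_i$ has mean $P_i^\circ+O(1)$ and variance $O(d_i+\bar d)$. Except with probability $O(\bar d^{-1/2})$, the bound $|P_i-P_i^\circ|\le(d_i+\bar d)^{3/4}$ holds at all four vertices of $\tau$. The exceptional event contributes $o(\bar g_m)$.

Otherwise, on $\mathcal E$, we have $\hat u_i-u_i=o(1+u_i)$ at these vertices. The functions $\chi$ and $\varphi_m$ are Lipschitz, and constant on $[1+3\eta,\infty)$, so their values change by $o(1)$. If $\min\{u_i,u_j\}<1/2$, both weights vanish. If not, $\hat q_{ij}\sim q_{ij}^\circ\asymp Q_{ij}$. This proves (C.1). ∎

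### C.3. Fluctuations

**Lemma 5.** *For symmetric $\gamma_{ij}\ge0$,*
$$\sum_e\frac1{\bar p_e}\Big(\sum_{\tau=(i,j,k,l)\ni e}\gamma_{ij}\Big)^2\lesssim n^4\sum_{i\ne j}\frac{\gamma_{ij}^2}{\bar p_{ij}}.$$

*Proof.* Put $\gamma_a=\sum_j\gamma_{aj}$ and $\gamma_+=\sum_a\gamma_a$. For $e=ab$, the inner sum is $\lesssim n^2\gamma_{ab}+n(\gamma_a+\gamma_b)+\gamma_+$, according to the position of $e$ in $\tau$. The first term gives the required bound directly. By Cauchy–Schwarz and (A.1),
$$\gamma_a^2\le2n\sqrt\delta\,v_a\sum_j\frac{\gamma_{aj}^2}{\bar p_{aj}},\qquad \gamma_+^2\le4n^2\delta\sum_{i\ne j}\frac{\gamma_{ij}^2}{\bar p_{ij}}.$$
Use $\bar p_{ab}\ge\sqrt\delta\,v_a$ for the terms in $\gamma_a$, and $\bar p_{ab}\ge\delta$ for the term in $\gamma_+$. ∎

Define
$$H_m=\sum_{i\ne j\in W_m}f(Q_{ij})\bar p_{ij},\qquad J_m=\sum_{i\ne j\in W_m}\bar p_{ij}^3 .$$
Note that $f(Q_{ij})\le\bar p_{ij}$, $f(Q_{ij})Q_{ij}=\bar p_{ij}^2$ and $|W_2|\ge n/2$. Lemma 1, (A.1) and Cauchy–Schwarz give
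$$L\delta^2\asymp J_2\le J_1\asymp J\lesssim L,\qquad \bar d^2\asymp H_2\le H_1\lesssim\sqrt{LJ}.\tag{C.2}$$
With $Z=\tilde A-\alpha$, put
$$T_{m,r}=\sum_\tau\hat g_m(\tau)h_r(Z),\qquad \bar T_{m,r}=\frac{s^r}{16}\sum_\tau g_m^\circ(\tau)h_r(p),\qquad F_m=T_{m,3}-sT_{m,2}.$$
By (4.1), $\Psi_\tau$ is unchanged when the same constant is subtracted from $X$, $a$ and $b$. In particular, $F_m=\sum_\tau\hat g_m(\tau)\Psi_\tau(\tilde A;\alpha,1-\beta)$.

**Lemma 6.** *For $m=1,2$,*
$$F_m=O_P(L\sqrt{J_m}),\qquad T_{m,1}=\bar T_{m,1}+o_P(n^2H_m),$$
$$T_{m,3}=\bar T_{m,3}+o_P(LJ_m)+O_P(L\sqrt{J_m}).$$

*Proof.* If $\bar g_m(\tau)>0$, then $v_k,v_l\asymp\sqrt\delta$. So each pair $e$, matching $M$ and set $N$ of three pairs of $\tau$ satisfy
$$\bar p_e\lesssim\bar p_{ij},\qquad \bar p_M\lesssim\delta Q_{ij},\qquad \bar p_N\lesssim\delta Q_{ij}\bar p_{ij}.\tag{C.3}$$

*Overlapping tetrads.* Write $\tau\sim\tau'$ if the tetrads share a pair. We claim that
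$$\sum_{\tau\sim\tau'}\bar g_m(\tau)\bar g_m(\tau')\sum_{e\in\tau,\,e'\in\tau'}\bar p_{\{e\}\cup\{e'\}}\lesssim n^4H_m,\tag{C.4}$$
$$\sum_{\tau\sim\tau'}\bar g_m(\tau)\bar g_m(\tau')\sum_{M,M'}\bar p_{M\cup M'}\lesssim L^2J_m,\tag{C.5}$$
where $M,M'$ range over the matchings of $\tau,\tau'$.

Suppose that $N\subset\tau$ and $N'\subset\tau'$ have at most one pair in common. Then $\bar p_{N\cup N'}\le\bar p_N\bar p_{N'}/\bar p_e$ for some pair $e$ shared by $\tau$ and $\tau'$. By (C.3), Lemma 5 with $\gamma_{ij}=f(Q_{ij})\bar p_{ij}1\{i,j\in W_m\}$ gives (C.4). With $\gamma_{ij}=\delta\bar p_{ij}^21\{i,j\in W_m\}$, it bounds the terms $M\ne M'$ in (C.5).

If $M=M'$, the tetrads have the same vertices, so each $\tau$ has $O(1)$ partners. By $2ab\le a^2+b^2$, these terms total $\lesssim\sum_\tau\bar g_m(\tau)^2\delta Q_{ij}\lesssim LJ_m$. This proves (C.5).

*The bound on $F_m$.* Expand $\mathbb E(F_m^21_{\mathcal E})$ as a sum over $\tau,\tau'$. Suppose that $\tau\not\sim\tau'$, and condition on all coins and on $(A_e,\tilde A_e)_{e\notin\tau}$. If a coin of $\tau$ is zero, then $\hat g_m(\tau)=0$. Otherwise the pilot degrees do not involve the pairs of $\tau$. In both cases $1_{\mathcal E}\hat g_m(\tau)\hat g_m(\tau')\Psi_{\tau'}$ is determined by the conditioning. The term therefore vanishes by Proposition 1.

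For the remaining terms, $|Z_e|\le1$ gives $|\Psi_\tau|\lesssim\sum_M|Z_M|$ and $|Z_MZ_{M'}|\le|Z_{M\cup M'}|$. Lemmas 3 and 4 and (C.5) yield $\mathbb E(F_m^21_{\mathcal E})\lesssim L^2J_m$.

*The sums $T_{m,1}$ and $T_{m,3}$.* For $r=1,3$, the function $h_r(Z)$ is a signed sum of the four monomials $Z_N$ with $N\subset\tau$ and $|N|=r$. By (C.3),
$$\sum_\tau\bar g_m(\tau)\sum_{|N|=r}\bar p_N\lesssim B_r,\qquad B_1=n^2H_m,\quad B_3=LJ_m .$$
By (C.1) and Lemma 3, replacing $\hat g_m$ by $g_m$ changes $T_{m,r}$ by $o_P(B_r)$. The coins are independent of $Z$, so the new sum has mean $\bar T_{m,r}+o(B_r)$.

In its variance, the terms with $\tau\not\sim\tau'$ involve disjoint coins, and $\operatorname{Cov}(Z_N,Z_{N'})=o(\bar p_N\bar p_{N'})$ by Lemma 3. They total $o(B_r^2)$. Each remaining covariance is $O(\bar g_m(\tau)\bar g_m(\tau')\bar p_{N\cup N'})$. For $r=1$, these total $O(n^4H_m)=o(B_1^2)$ by (C.4), since $H_m\to\infty$. For $r=3$, each $N$ contains a matching, so they total $O(L^2J_m)$ by (C.5). Chebyshev's inequality completes the proof. ∎

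### C.4. Separation of the two equations

**Lemma 7.** *We have $\bar T_{m,1}\asymp n^2H_m$ and $\bar T_{m,3}\asymp LJ_m$, and both are positive. The ratios $\bar\rho_m=\bar T_{m,3}/\bar T_{m,1}$ satisfy $\liminf\bar\rho_1/\bar\rho_2>1$.*

*Proof.* If $g_m^\circ(\tau)>0$, then $z_k,z_l<1<z_i,z_j$. So $q_e\le\Delta/n=o(1)$ for the three pairs $e\ne ij$ of $\tau$. Put $\vartheta=(1-z_k/z_i)(1-z_l/z_j)$, so that $h_1(q)=q_{ij}\vartheta$. For $e\ne ij$,
$$\frac{p_e}{p_{ij}}=\frac{q_e/q_{ij}+q_e}{1+q_e}=\frac{q_e}{q_{ij}}+o(1).$$
Hence $h_1(p)=p_{ij}(\vartheta+o(1))$.

Since $q_{ij}q_{kl}=q_{jk}q_{li}$, the right side of (4.1) vanishes at $X=p$, $a=0$, $b=1$. Therefore
$$h_3(p)=h_2(p)=\frac{q_{ij}q_{kl}\,h_1(q)}{\prod_{e\in\tau}(1+q_e)}=(1+o(1))\,p_{ij}\,\delta^2z_iz_jz_kz_l\,\vartheta .$$

Let $\mu_r=n^{-1}\sum_k\chi(u_k)z_k^r$, and define
$$\ell_0(z)=\mu_0-\mu_1/z,\qquad \ell_1(z)=\mu_1-\mu_2/z,\qquad \psi(z)=z\,\ell_1(z)/\ell_0(z).$$
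We have $\chi(u_k)=\lambda(1-z_k)_+$, and $\mu$ gives positive mass to $(0,1)$. So on $[1,\infty)$, both $\ell_0$ and $\ell_1$ lie between a positive constant and $1$. Summing over $k\ne l$ gives
$$\bar T_{m,1}\sim\frac{sn^2}{16}\sum_{i\ne j}\nu_{ij},\qquad \bar T_{m,3}\sim\frac{s^3n^2\delta^2}{16}\sum_{i\ne j}\nu_{ij}\psi(z_i)\psi(z_j),\tag{C.6}$$
where
$$\nu_{ij}=\varphi_m(u_i)\varphi_m(u_j)f(q_{ij}^\circ)\,p_{ij}\,\ell_0(z_i)\ell_0(z_j).$$
Thus $\nu_{ij}\asymp\varphi_m(u_i)\varphi_m(u_j)f(Q_{ij})\bar p_{ij}$ and $\delta\nu_{ij}\psi(z_i)\psi(z_j)\asymp\varphi_m(u_i)\varphi_m(u_j)\bar p_{ij}^3$.

For $m=1$, we have $\varphi_1(u_i)=1$ whenever $z_i\ge1+3\eta/\lambda_0$. The stated orders follow from (4.2) and Lemma 1.

For $m=2$, we have $\varphi_2(u_i)\ge1/2$ whenever $z_i\in[1+\eta/(4\lambda),1+3\eta/(4\lambda)]$. This interval has length at least $\eta/2$ and lies in the interval in (4.2). It therefore contains one of finitely many fixed open intervals of positive $\mu$-mass, and so contains $\gtrsim n$ of the $z_i$. The stated orders follow again.

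By (C.6), $\bar\rho_m$ is asymptotic to $s^2\delta^2$ times a weighted average of $\psi(z_i)\psi(z_j)$. The function $\psi(z)/z$ is nondecreasing on $[1,\infty)$, because $\mu_1^2\le\mu_0\mu_2$. The weights require $z_i,z_j\ge1+2\eta/\lambda$ for $m=1$, and $z_i,z_j\le1+\eta/\lambda$ for $m=2$. Hence
$$\liminf\frac{\bar\rho_1}{\bar\rho_2}\ge\Big(\frac{1+2\eta}{1+\eta}\Big)^2>1 .\qquad∎$$

## D. Proofs of theorems for the estimators

**Lemma 8.** *If $\hat\alpha-\alpha=O_P(\delta L^{-1/2})$ and $\hat s-s=O_P(\epsilon_n)$ with $\epsilon_n\to0$, then (4.3) satisfies $\hat\kappa/\kappa-1=O_P(\epsilon_n+\omega)$.*

*Proof.* Apply Lemma 2 to $Z$ given $G$, with $b_{ij}=A_{ij}+\alpha$, so that $b_i\le d_i+K\bar d$. Since $U_2(A)\sim\sum d_i^2$, this gives
$$U_1(Z)=sL(1+O_P(L^{-1/2})),\qquad U_2(Z)=s^2U_2(A)(1+O_P(\omega)).$$
With $a=\hat\alpha-\alpha$, we have $U_1(Z-a)-U_1(Z)=-an(n-1)=O_P(\sqrt L)$ and
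$$U_2(Z-a)-U_2(Z)=-2a(n-2)U_1(Z)+a^2n(n-1)(n-2)=O_P(\bar d\sqrt L).$$
Since $\sum d_i^2\ge\bar dL$, both relative changes are $O_P(L^{-1/2})=O_P(\omega)$. Substitute in (4.3). ∎

Put $\rho_m=T_{m,3}/T_{m,1}$, $\varepsilon_m=F_m/T_{m,1}$ and $\sigma_m=\delta\sqrt{J_m}/H_m$. Lemmas 6 and 7 give $T_{m,1}/\bar T_{m,1}\to1$ in probability, and
$$\rho_m=(1+o_P(1))\bar\rho_m+O_P(\sigma_m),\qquad \varepsilon_m=O_P(\sigma_m).\tag{D.1}$$
Since $\bar\rho_m\asymp\delta J_m/H_m$, (C.2) gives
$$\bar\rho_2\asymp\delta^2,\qquad \sigma_2\asymp\delta L^{-1/2}\lesssim\sigma_1\asymp\bar\rho_1J^{-1/2}.\tag{D.2}$$

### D.1. Proof of Theorem 2

Set $x'=x-2\alpha$ and $y'=y-\alpha x+\alpha^2$. By the translation invariance of $\Psi_\tau$, the system in step 3 is $x'T_{m,2}+y'T_{m,1}=T_{m,3}$. Equivalently,
$$(x'/s)(\rho_m-\varepsilon_m)+y'=\rho_m,\qquad m=1,2 .$$
Since $J\to\infty$, Lemma 7, (D.1) and (D.2) show that $\rho_1-\rho_2-\varepsilon_1+\varepsilon_2\gtrsim\bar\rho_1$ with probability tending to one. The system then has a unique solution, and
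$$\frac{x'}s-1=\frac{\varepsilon_1-\varepsilon_2}{\rho_1-\rho_2-\varepsilon_1+\varepsilon_2}=O_P(J^{-1/2}).$$
The equation for $m=2$ gives
$$y'=\rho_2(1-x'/s)+\varepsilon_2x'/s=O_P(\delta^2J^{-1/2}+\delta L^{-1/2})=O_P(\delta L^{-1/2}),$$
where the last step uses $J\gtrsim L\delta^2$.

As $s\ge s_0$, the roots of $t^2-x't+y'$ are real and distinct with probability tending to one. The smaller is $O_P(\delta L^{-1/2})$. The larger is $s+O_P(J^{-1/2})$, because the roots sum to $x'$ and $J\lesssim L$. These roots are $\hat\alpha-\alpha$ and $1-\hat\beta-\alpha$. This proves the first two claims, and Lemma 8 gives the third. ∎

### D.2. Proof of Theorem 3

Under Assumption 4, $\hat\delta=\delta_0+O_P(\delta L^{-1/2})$. So, uniformly in $t\in[s_0,1]$,
$$a':=a(t)-\alpha=(s-t)\delta_0+O_P(\delta L^{-1/2}).$$
Translation invariance gives $\Phi(t)=T_{2,3}-(2a'+t)T_{2,2}-a'(a'+t)T_{2,1}$. Hence
$$\frac{\Phi(t)}{T_{2,1}}=\frac{(s-t-2a')\rho_2+(2a'+t)\varepsilon_2}{s}-a'(a'+t).$$
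By (D.1) and (D.2), $\rho_2=o_P(\delta)$ and $\varepsilon_2=O_P(\delta L^{-1/2})$, whatever the value of $J$. Thus, uniformly in $t$,
$$\Phi(t)/T_{2,1}=(t-s)\,\delta_0\,(t+o_P(1))+O_P(\delta L^{-1/2}).$$
Now $|\Phi(\hat s)|\le|\Phi(s)|$ and $\hat s\ge s_0$ imply $\hat s-s=O_P(L^{-1/2})$. It follows that $\hat\alpha-\alpha=O_P(\delta L^{-1/2})$. Apply Lemma 8 and $L^{-1/2}\le\omega$. ∎

## E. Proofs of corollaries

### E.1. Proof of Corollary 1

If $J(w)\to\infty$, Lemma 1 and Theorem 2 give consistency and the upper bounds. The lower bounds are Theorem 1(i) and (ii), with $\alpha=0$ and $\beta_1\le1-s_0$. If $J(w)\not\to\infty$, apply Theorem 1(ii) with the same choices along a subsequence on which $J(w)$ is bounded. ∎

### E.2. Proof of Corollary 2

The profile $w$ satisfies Assumption 3, with $\bar w\sim D$ and $\Delta\asymp Dn^{1/\zeta}$. Put $R=D^\zeta n^{2-\zeta}$, so that $R\asymp n(\Delta/n)^\zeta=o(n)$. Then
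$$J\asymp\sum_{i<j\le n}\min\{1,R/(ij)\}^{3/\zeta}.$$

Suppose that $\zeta<3$. If $R\le2$, the sum is of order $R^{3/\zeta}$. For $x\ge2$, the number of pairs with $ij\le x$ is $O(x\log x)$, and it is of exactly this order if $x\le n$. Summing over dyadic ranges of $ij$ gives $J\asymp R\log R$ for $R\ge2$. Moreover,
$$\omega^2J\lesssim\frac{1+R\log n}{\Delta}\lesssim\frac1\Delta+\Big(\frac\Delta n\Big)^{\zeta-1}\log n\to0,$$
since $\Delta/n$ is at most a negative power of $n$.

Suppose that $\zeta\ge3$. Dropping the minimum gives an upper bound on $J$. Restricting to $i,j\ge\sqrt n$, where $ij\ge R$, gives a lower bound of the same order. Thus $J\asymp D^3n^{-1}\log^2n$ for $\zeta=3$, and $J\asymp D^3/n$ for $\zeta>3$. Also $\omega^2\lesssim(\log n)/(nD)$, so again $\omega^2J\to0$.

Substituting $D\asymp\log n$ or $D\asymp n^c$ in Corollary 1 and Theorem 1(i) gives the table. The last claim follows from Theorem 3, since $\omega\to0$. ∎
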